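# Generalized Wake-Up: Tight Work Bounds for Every Solvable Instance

Claude

*Autonomous unpublished manuscript*

*uttiṣṭhata jāgrata prāpya varān nibodhata* ("Arise, awake, approach the great and learn") [13]

### Abstract

The generalized wake-up problem $J(s_1,\dots,s_n)$ asks $n$ asynchronous processes to report lower bounds on how many of them are awake, so that the $k$th smallest report is at least $s_k$. S. Jayanti proved that wait-free solutions from read, write and compare-and-swap need $\Omega(n+\sum_k\log s_k)$ total work in the worst case. He matched this bound for the sequences $(1,\dots,1,n)$ and $(1,2,\dots,n)$. We determine the complexity of the entire family. The problem has a wait-free solution exactly when $s_k\le k$ for all $k$, and its worst-case total work is then $\Theta(n+\sum_k\log s_k)$. Our algorithm is deterministic and uses registers of $O(\log n)$ bits. It is non-explicit, since it contains expander graphs whose existence we prove probabilistically. In particular, linear work suffices even when $s_k=k$ for the last $n/\log n$ indices.

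## 1 Introduction

A process in shared memory must take many steps to learn that many other processes are awake. P. Jayanti [6] made this precise with the **wake-up problem**, in which somebody must discover that all $n$ processes have taken a step. He showed that this costs some process $\Omega(\log n)$ steps, and deduced worst-case lower bounds for concurrent objects.

To obtain amortized bounds, S. Jayanti [8] studied the **generalized wake-up problem** $J(s)$, which has one instance for each nondecreasing sequence $s=(s_1,\dots,s_n)$. It also appears in his work with Tarjan and Boix-Adserà on set union [9]. The main theorem of [8] says that wait-free solutions from read, write and compare-and-swap (CAS) need $\Omega(W(s))$ total work, where

$$W(s)=n+\sum_{k=1}^n\log s_k .$$

That paper solves the **easy problem** $J(1,\dots,1,n)$ with $O(n)$ work and the **hard problem** $J(1,2,\dots,n)$ with $O(n\log n)$ work. The second algorithm solves every solvable instance, and to our knowledge it is the best previous general upper bound. It exceeds the lower bound by a factor of up to $\log n$.

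In this note we close the gap by giving an algorithm with $O(W(s))$ work for every solvable instance.

The difficult case is the **tail problem**, in which $s_k=k$ for $k\ge n-j$. Here the processes that finish must account for every one of themselves, even if $j$ others are asleep or stalled. The tournament that solves the easy problem fails, because one stalled winner can conceal a whole subtree. Selecting the last $j$ arrivals with a comparator network is too expensive: by a theorem of Alekseev, such a network has at least $(n-j)\lceil\log(j+1)\rceil$ comparators [10, §5.3.4].

We achieve $O(n+j\log n)$ work by counting the absent processes. An approximate selection network appoints helpers once only $O(j)$ processes are absent, and the helpers then report the absentees. Their duties overlap so that $t$ stalled helpers can conceal at most $t$ absentees. Those helpers are themselves counted as awake, which makes up exactly for the uncertainty that they cause.

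The building blocks are known. We use the sum trees of [1, 7] and run comparator networks in shared memory as Alistarh et al. do [3]. Placing comparators on the edges of an expander is due to Ajtai, Komlós and Szemerédi [2], and Pippenger applied it to selection [12]. Expanders have also been used to withstand failures in asynchronous task allocation [4] and in synchronous message passing [5]. The new part is the scheme that extracts an exact count from these approximate components at optimal cost.

## 2 Machine Model and Preliminaries

There are $n\ge2$ processes, named $1,\dots,n$. They share initialized registers that support read, write and CAS. A **step** is a register operation or a return, and local computation is free. An adversary chooses the order of the steps. A process is **asleep** before its first step and **awake** afterwards. The **work** of an execution is its total number of steps. An algorithm is **wait-free** if each process returns after finitely many of its own steps. Logarithms are to base 2.

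We need three tools.

**Sum trees.** A sum tree is a complete binary tree of registers, all initially 0. Any unused leaves are on the right. To *refresh* an internal node $v$, a process reads its value $x$, then reads its two children and adds their values to get $y$, and then executes $\mathrm{CAS}(v,x,y)$.

The call $\mathrm{mark}(i)$ writes 1 to leaf $i$ and then refreshes each proper ancestor twice, going upwards. Several processes may mark the same leaf, and a call may be abandoned partway. Leaf $i$ has **reached** $v$ once some call of $\mathrm{mark}(i)$ has finished its steps at $v$. The *value* of the tree is that of its root.

This is a monotone case of the $f$-array [7]. We include a proof because we also read the inner nodes.

**Lemma 2.1.** *At all times, the value of a node $v$ is at least the number of leaves that have reached $v$, and at most the number of leaves below $v$ that hold 1.*

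*Proof.* We use induction on the height, and prove also that values never decrease. The claims are clear for leaves.

Let $v$ be internal, and let $\Sigma(\tau)$ be the sum of its children at time $\tau$. By induction $\Sigma$ is nondecreasing. Hence $v$ never exceeds $\Sigma$, which gives the upper bound. It also follows that $x\le y$ in every refresh, so $v$ never decreases.

Consider a double refresh whose first read is at time $\tau$. We claim that $v\ge\Sigma(\tau)$ when it ends. This is clear if either CAS succeeds. Otherwise the two values it read from $v$ satisfy $x_1<x_2$, and some other refresh changed $v$ from $x_2$. That refresh read $x_2$ from $v$, necessarily after $\tau$, and so it installed a value of at least $\Sigma(\tau)$.

Among the completed double refreshes of $v$, apply the claim to the one that began last. Every leaf that has reached $v$ had reached a child of $v$ when it began. The lower bound follows by induction. □

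**Comparator networks.** A comparator has two inputs and two outputs, called *early* and *late*. On bits, the early output is the OR of the inputs and the late output is their AND. Thus the number of ones is preserved. For a set $I$ of inputs of a network, let $\mathrm{Out}(I)$ be the set of outputs that carry 1 when exactly the inputs in $I$ do.

Following [3], we run a network with **tokens**, at most one for each input. Each comparator has a shared bit, initially 0. An arriving token tries to change the bit to 1 by CAS. It takes the early output on success and the late output on failure. The work is at most twice the number of comparators.

**Lemma 2.2.** *At any time, let $I$ be the set of inputs at which tokens have entered. The tokens that have exited occupy distinct outputs in $\mathrm{Out}(I)$. If all of the tokens have exited, they fill $\mathrm{Out}(I)$.*

*Proof.* Suppose that each input of a comparator is used by at most one token. Then so is each output. The early output is used exactly when at least one token has passed through, and the late output exactly when two have. By induction through the network, each link is used at most once, and only if it carries 1 on input $I$. When no token is in transit, the same induction shows that every link carrying 1 has been used. □

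A **tournament** on a nonempty set of processes is a balanced binary tree of comparators in which only late outputs are passed upwards, much as in [8, §5.1]. The *winner* is the process that takes the late output of the root. By Lemma 2.2 there is at most one winner. There is none before all members have entered, and there is one once all have finished. The work is linear in the number of members.

**Theorem 2.3** (sorting networks [2]). *For every $M\ge2$ there is a comparator network with $M$ inputs, depth $O(\log M)$ and size $O(M\log M)$ such that $\mathrm{Out}(I)=\{1,\dots,|I|\}$ for every $I$.*

**Expanders.** The next lemma is a standard counting argument in the style of Pinsker [11].

**Lemma 2.4.** *Let $\nu,m,D,\lambda,H$ be positive integers with $m\le\nu$, $H\le\nu$, $\lambda<D$ and $\lambda H\le Dm$. Suppose that*

$$\frac{e\nu}{H}\,(2e)^\lambda\left(\frac{2\lambda H}{Dm}\right)^{D-\lambda}\le\frac12. \tag{1}$$

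*Then there is a bipartite graph with $\nu$ left vertices of degree $D$, and $Dm$ right vertices of degree between $1$ and $\lceil\nu/m\rceil$, in which any $h\le H$ left vertices have at least $\lambda h$ neighbors.*

*Proof.* Take $D$ independent uniformly random partitions of the left vertices, each into $m$ parts whose sizes differ by at most one. The parts are the right vertices, and adjacency is membership. Each part has at most $2\nu/m$ elements.

Fix a set of $h$ left vertices and a set of $\lambda h$ parts, of which $t_a$ belong to partition $a$. The probability that these parts include all neighbors of the $h$ vertices is at most

$$\prod_{a=1}^D\left(\frac{2t_a}{m}\right)^h\le\left(\frac{2\lambda h}{Dm}\right)^{Dh},$$

by the inequality of arithmetic and geometric means. Using $\binom xy\le(ex/y)^y$, the probability that the graph fails is at most

$$\sum_{h=1}^H\left[\frac{e\nu}{h}\,(2e)^\lambda\left(\frac{2\lambda h}{Dm}\right)^{D-\lambda}\right]^h .$$

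The bracket is nondecreasing in $h$, so by (1) the sum is at most $\sum_{h=1}^H2^{-h}<1$. □

## 3 The Generalized Wake-Up Problem

**Definition 3.1** (generalized wake-up [8]). Let $1\le s_1\le\dots\le s_n\le n$ be integers. An algorithm solves $J(s)$ if it has the following properties.

1. **Termination:** Each process that keeps taking steps returns an integer in $[1,n]$.
2. **Truthfulness:** When a process returns $k$, at least $k$ processes are awake.
3. **Non-triviality:** For each $k$, any $k$ processes that return include one whose output is at least $s_k$.

The definition in [8] also permits $s_k=0$, which imposes the same empty condition as $s_k=1$.

Call $s$ **feasible** if $s_k\le k$ for all $k$. For $0\le j<n$, the **tail problem** $T_j$ has $s_k=k$ for $k\ge n-j$ and $s_k=1$ otherwise. Thus $T_0$ is the easy problem and $T_{n-1}$ is the hard problem.

**Theorem 3.2** (tight generalized wake-up theorem). *Consider wait-free algorithms that use read, write and CAS.*

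1. *If $s$ is not feasible, no such algorithm solves $J(s)$.*
2. *If $s$ is feasible, the optimal worst-case work for $J(s)$ is $\Theta(W(s))$, with constants independent of $n$ and $s$.*

*The upper bound is attained by a deterministic, non-explicit algorithm that depends on $n$ and $s$. It uses $O(W(s))$ registers of $O(\log n)$ bits, and each process takes $O(\log^{5/2}n)$ steps.*

**Corollary 3.1** (tail problems). *In the same model, the optimal worst-case work for $T_j$ is $\Theta(n+j\log n)$. It is linear in $n$ exactly when $j=O(n/\log n)$.*

*Proof.* We have $\frac{j+1}{n}\log n!\le\sum_{k=n-j}^n\log k\le(j+1)\log n$. □

The next two sections prove Theorem 3.2.

## 4 Lower Bounds

Part 1 is immediate. Suppose that $s_k>k$, and run $k$ processes to completion while the others sleep. Truthfulness makes all $k$ outputs at most $k$, which violates non-triviality.

The lower bound in part 2 is the earlier theorem.

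**Theorem 4.1** (Theorem 3.2 in [8]). *Every wait-free algorithm that solves $J(s)$ using read, write and CAS has an execution with $\Omega(n+\sum_k\log s_k)$ work.*

## 5 Upper Bounds

Put $r=\lceil\sqrt n\rceil$. We treat the entries $s_k\le r$ in Section 5.1 and the tail problem in Section 5.2. Section 5.3 combines the two algorithms.

### 5.1 Problems with Small Entries

Suppose that $s$ is feasible and $s_n\le r$. Give process $i$ the **target**

$$\sigma_i=s_{\min\{n,\;n-i+r\}}.$$

The targets are nonincreasing in $i$. Each process climbs a common sum tree until it sees its target.

**Algorithm 1.** Code of process $i$ for small entries.

```
procedure Climb(i)
    v ← leaf i;  write 1 to v
    loop
        x ← read v
        if x ≥ σ_i or v is the root then return x
        v ← parent of v;  refresh v twice
```

**Theorem 5.1.** *If $s$ is feasible and $s_n\le r$, then Algorithm 1 solves $J(s)$ with $O(W(s))$ work and $O(\log n)$ steps per process.*

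*Proof.* We verify the three properties and then bound the work.

1. **Termination:** A process spends $O(1)$ steps on each of $O(\log n)$ levels. Its output lies in $[1,n]$ by Lemma 2.1.

2. **Truthfulness:** Only awake processes have leaves that hold 1, so Lemma 2.1 applies.

3. **Non-triviality:** Take $k$ processes that return. At most $\max\{0,k-r\}$ of them have names above $n-k+r$. Hence at least $\min\{k,r\}\ge s_k$ of them have targets of at least $s_k$. If one of these stops below the root, it returns at least $s_k$. Otherwise all of them read the root, and by Lemma 2.1 the last to do so sees at least $s_k$.

**Work.** Let $a(v)$ be the number of processes that move from $v$ to its parent. The work is $O(n+\sum_v a(v))$. The last of these $a(v)$ processes to read $v$ sees a value that is at least $a(v)$ and less than its own target. So $a(v)$ is at most the largest target below $v$. Also $a(v)\le2^h$, where $h$ is the height of $v$.

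The leftmost nodes of the levels contribute $O(r\log n)=O(n)$ in all. Let $v$ be any other node of height $h$ with $a(v)>0$, and let $u$ be the node just to its left on that level. There are $2^h$ processes below $u$, and each has a target at least as large as every target below $v$. Therefore

$$a(v)\le\sum_{i\text{ below }u}\min\{1,\sigma_i/2^h\}.$$

Since $\sum_{h\ge0}\min\{1,\sigma_i/2^h\}\le\log\sigma_i+3$, the work is $O(n+\sum_i\log\sigma_i)$. Finally,

$$\sum_i\log\sigma_i\le r\log r+\sum_k\log s_k=O(W(s)).\qquad\square$$

### 5.2 The Tail Problem

**Theorem 5.2.** *For $0\le j<n$, there is a deterministic wait-free algorithm for $T_j$ with $O(n+j\log n)$ work. It uses $O(n+j\log n)$ registers of $O(\log n)$ bits, and each process takes $O(\log^{5/2}n)$ steps.*

A solution for a larger $j$ also serves for a smaller one, and raising $j$ to $\lceil n/\log n\rceil$ adds only $O(n)$ to the claimed bounds. So assume that $j\ge n/\log n$, and put

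$$B=n/j\le\log n,\qquad b=\lceil\sqrt B\,\rceil .$$

Let $B_0$ be a sufficiently large absolute constant. If $B<B_0$, we use the counter algorithm of [8]: each process marks its leaf in a sum tree and returns the value of the tree. By Lemma 2.1 this solves the hard problem, and its work is $O(n\log n)=O(j\log n)$.

From now on $B\ge B_0$. Then $n\ge2^{B_0}$, so we may assume that $9\le b\le j$.

**The graphs.** Define

$$N=4\lceil n/b\rceil,\qquad K=b\lceil32j/b\rceil,\qquad M=b\lceil148j/b\rceil .$$

Then $N=\Theta(j\sqrt B)$ and $Nb=O(n)$. Also $32j\le K\le33j$ and $148j\le M\le149j$. We apply Lemma 2.4 three times.

| Graph | Left vertices | Right vertices | $D$ | $\lambda$ | $H$ |
|---|---|---|---|---|---|
| $G_1$ | $n$ processes | $N$ **blocks** | $4$ | $1$ | $74j$ |
| $G_2$ | $N$ blocks | $K$ **slots** | $b$ | $8$ | $j$ |
| $G_3$ | $N-M$ wires, the set $A$ | $M$ wires, the set $Z$ | $b$ | $1$ | $37j$ |

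For $G_1$, the left side of (1) is $O(B\,(j/N)^3)=O(B^{-1/2})$. For $G_2$ and $G_3$ we have $2\lambda H/(Dm)\le1/2$, so it is $O(\sqrt B\,2^{-b})$. Hence (1) holds in all three cases when $B_0$ is large. The other hypotheses then hold as well, because $n/j=B$ and $N/j=\Theta(\sqrt B)$.

We regard a block as the set of processes adjacent to it in $G_1$. Each block has at most $b$ members, and each process lies in four blocks. All degrees in $G_2$ and $G_3$ are $O(B)$.

**The network.** The network has the $N$ wires $A\cup Z$, whose inputs are indexed by the blocks in any fixed way. It has two stages.

- The first stage has one comparator for each edge $(a,z)$ of $G_3$, with early output on $a$ and late output on $z$. Ordering these comparators by a proper edge coloring gives depth $O(B)$.
- The second stage applies Theorem 2.3 to $Z$, producing sorted outputs $1,\dots,M$.

We identify the $K$ slots with the sorted outputs

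$$M-4j-K+1,\ \dots,\ M-4j .$$

The network has size $O(Nb+M\log M)=O(n+j\log n)$ and depth $O(\log n)$.

**Lemma 5.3.** *Let $I$ consist of all but $u$ of the blocks.*

1. *If $u\le4j$, then $\mathrm{Out}(I)$ contains every slot.*
2. *If $\mathrm{Out}(I)$ contains a slot, then $u<74j$.*

*Proof.* Let $u_A$ and $u_Z$ be the numbers of zeros on $A$ and $Z$ after the first stage. Then $u=u_A+u_Z$, and the sorted outputs that carry 1 are $1,\dots,M-u_Z$. This proves part 1.

If a slot carries 1, then $u_Z<4j+K\le37j$. Just after the comparator $(a,z)$, the bit on $a$ is at least the bit on $z$. This remains true to the end of the first stage, because bits on $A$ only increase and bits on $Z$ only decrease. So every neighbor of a zero of $A$ is a zero of $Z$. If $u_A\ge37j$, the expansion of $G_3$ would give $u_Z\ge37j$. Hence $u_A<37j$, and $u<74j$. □

**The algorithm.** Besides the network, the shared memory holds the following objects.

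- For each process $q$, a register $\mathrm{state}[q]$, initially *open*, and eight **ticket** bits, initially 0.
- For each block $\beta$, a tournament on its members and a bit $\mathrm{done}[\beta]$, initially 0.
- Sum trees $C$ and $L$, each with one leaf per process. The tree $C$ counts processes reported absent, and $L$ counts those among them that arrived later.
- A sum tree $F$ with one leaf per slot, which counts finished slots.

The call $\mathrm{Ticket}(q)$ tries to change the eight ticket bits of $q$ from 0 to 1 by CAS, one after another. It returns true at its first success, and false if all eight attempts fail. Token $\beta$ is considered to enter the network when $\mathrm{done}[\beta]$ is set.

**Algorithm 2.** Code of process $p$ for the tail problem.

```
procedure Tail(p)
 1  if not CAS(state[p], open, present) then
 2      C.mark(p);  L.mark(p)
 3  for each of the four blocks β containing p do
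 4      enter the tournament of β;  if p wins then
 5          done[β] ← 1;  move token β through the network
 6          if it exits at a slot y then Help(y)
 7  f ← value of F;  ℓ ← value of L;  c ← value of C    (in this order)
 8  if K − f > 4j then return 1
    else return max{1, n − (c − ℓ) − ⌊(K − f)/4⌋}

procedure Help(y)
 9  for each block β adjacent to y in G₂ do
10      if done[β] = 0 then for each q in β do
11          CAS(state[q], open, closed)
12          if state[q] = closed then if Ticket(q) then C.mark(q)
13  F.mark(y)
```

Three facts follow from the code and Lemma 2.2. A state changes at most once. The call $C.\mathrm{mark}(q)$ is made only when $q$ is closed. The call $\mathrm{Help}(y)$ is made at most once for each slot $y$.

*Proof of Theorem 5.2.*

**1. Termination.** Apart from its calls of Help, a process takes $O(\log n)$ steps. It makes at most four such calls. Each examines $O(B)$ blocks of at most $b$ members, and spends $O(\log n)$ steps per member. The total is $O(Bb\log n)=O(\log^{5/2}n)$. Outputs are at least 1, and they are at most $n$ by the truthfulness proved next.

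**2. Truthfulness.** The output 1 is always truthful. So consider a process that reads $f,\ell,c$ with $K-f\le4j$, and let $\tau$ be the time at which it reads $c$. Define three sets at time $\tau$:

- $S$ is the set of sleeping processes.
- $R$ is the set of processes $q$ for which some call of $C.\mathrm{mark}(q)$ is complete.
- $T$ is the set of slots whose leaves in $F$ hold 0.

Since $f$ was read before $\tau$, Lemma 2.1 gives $|T|\le K-f\le4j$. It also gives $|R|\le c$. We bound $|S|$ in three parts.

*Reported sleepers.* Since $\ell$ was read before $\tau$, at least $\ell$ processes have begun to mark $L$. By line 2, each of them is awake and lies in $R$. Hence

$$|S\cap R|\le c-\ell. \tag{2}$$

*Processes not covered by a finished slot.* Let $Y$ be the set of blocks all of whose adjacent slots lie in $T$. Let $U$ be the set of processes all four of whose blocks lie in $Y$.

If $|Y|>|T|/8$, then $Y$ contains $h=\lfloor|T|/8\rfloor+1\le j$ blocks. These have at least $8h>|T|$ neighbors in $G_2$, all in $T$, which is impossible. Similarly, if $|U|>|Y|$, then some $|Y|+1\le74j$ processes have at most $|Y|$ neighbors in $G_1$, which is also impossible. Hence

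$$|U|\le|Y|\le|T|/8. \tag{3}$$

*The remaining sleepers.* Let $q\in S\setminus(R\cup U)$. Then $q$ lies in a block $\beta$ adjacent to a slot $y\notin T$, and $\mathrm{Help}(y)$ has reached line 13 by time $\tau$. Since $q$ is asleep, $\mathrm{done}[\beta]$ is still 0 and $\mathrm{state}[q]$ is not *present*. So $\mathrm{Help}(y)$ found $q$ closed in line 12 and called $\mathrm{Ticket}(q)$. That call returned false, because $q\notin R$. Thus all eight tickets of $q$ have been taken.

Consider a call of Help that took one of these tickets. Because $q\notin R$, at time $\tau$ it has not completed the ensuing $C.\mathrm{mark}(q)$. Its slot therefore lies in $T$. A call of Help is sequential, so it can be at this stage for only one ticket at a time. Hence

$$8\,|S\setminus(R\cup U)|\le|T|. \tag{4}$$

Together, (2)–(4) give $|S|\le c-\ell+|T|/4$. Since $|S|$ is an integer,

$$|S|\le c-\ell+\lfloor(K-f)/4\rfloor .$$

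The output is therefore at most $n-|S|$, which is the number of processes awake at time $\tau$.

**3. Non-triviality.** Let $Q$ be any set of $n-t$ processes that return, where $t\le j$. Let $p$ be the member of $Q$ that reads $F$ last. Let $\tau$ be the time of this read, and let $f,\ell,c$ be the values that $p$ obtains in line 7. All members of $Q$ have finished lines 1–6 by time $\tau$.

Divide the $t$ processes outside $Q$ into two sets. The set $X_1$ contains those that have not finished lines 1–2 by time $\tau$, and $X_2$ contains the rest.

The value $c$ is at most the number of processes that are ever closed. Any such process outside $X_1$ failed its CAS in line 1, and so completed its mark in $L$ by time $\tau$. Since $\ell$ is read after $\tau$, Lemma 2.1 gives

$$c-\ell\le|X_1|. \tag{5}$$

To bound $f$, consider a different continuation of the execution from time $\tau$. In it only the processes of $X_2$ take steps, each until it has finished the loop of lines 3–6. Then every block disjoint from $X_1$ has a winner, and every token that has entered the network has exited. At most $4|X_1|\le4j$ blocks meet $X_1$. By Lemmas 2.2 and 5.3, every slot has received a token.

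At most $4|X_2|$ of these tokens were carried by members of $X_2$, and none by members of $X_1$. The rest were carried by members of $Q$, whose calls of Help were complete before $\tau$. That part of the execution is shared with the actual one. Hence

$$K-f\le4|X_2|\le4j. \tag{6}$$

By (5) and (6), process $p$ returns at least $n-|X_1|-|X_2|=n-t$, as required.

**Work.** Lines 1, 7 and 8 and the tournaments cost $O(n)$ in all. The network costs $O(n+j\log n)$. If no token exits at a slot, then no process is ever closed and there is no other work.

Otherwise, let $\tau^*$ be the first time that a token exits at a slot. By Lemmas 2.2 and 5.3, fewer than $74j$ blocks have $\mathrm{done}=0$ at that time. If a process has not executed line 1 by $\tau^*$, all four of its blocks are among these. By the expansion of $G_1$, there are fewer than $74j$ such processes. Every step of Help comes after $\tau^*$, so only these processes can ever be closed.

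The remaining work is as follows.

- The tests in line 10 cost one step per edge of $G_2$, which is at most $Nb=O(n)$.
- Fewer than $74j$ blocks are scanned, each from at most $b$ slots. Apart from marks, a scan costs $O(b)$. This gives $O(jb^2)=O(n)$.
- A closed process causes at most nine marks in $C$, one for each ticket and one of its own, and at most one mark in $L$. A slot causes at most one mark in $F$. These $O(j)$ marks cost $O(j\log n)$.

The total is $O(n+j\log n)$.

The network uses one bit per comparator. Everything else fits in $O(n)$ registers of $O(\log n)$ bits. □

### 5.3 The General Problem

*Proof of Theorem 3.2.* By Section 4, only the upper bound remains. Let $s$ be feasible, and put

$$s'_k=\min\{s_k,r\},\qquad j=|\{k:s_k>r\}| .$$

The sequence $s'$ is feasible, and $W(s')\le W(s)$. We have $j<n$ because $s_1=1$. Each entry above $r$ has logarithm at least $\frac12\log n$, so $j\log n\le2W(s)$.

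Each process runs Algorithm 1 for $J(s')$, and then runs the algorithm of Theorem 5.2 for $T_j$ in separate memory. It returns the larger of its two outputs. Termination and truthfulness are inherited from the two algorithms.

For non-triviality, take any $k$ processes that return. If $s_k\le r$, one of them obtained at least $s'_k=s_k$ from the first algorithm. Otherwise $k>n-j$, and one of them obtained at least $k\ge s_k$ from the second.

The work is $O(W(s')+n+j\log n)=O(W(s))$. The bounds on registers and on individual steps follow from those of the two algorithms. □

## 6 Conclusion

For wait-free algorithms from read, write and CAS, the lower bound of [8] is the true worst-case work of every solvable generalized wake-up problem, up to a constant factor. In particular, no member of the family can supply a stronger lower bound for use in reductions than the one already known.

Our construction has large constants, and its expanders are not explicit. We leave open whether an explicit algorithm can achieve the same work. We also leave open whether optimal work can always be combined with $O(\log n)$ steps per process, in place of our $O(\log^{5/2}n)$.

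## References

[1] Y. Afek, D. Dauber, and D. Touitou. Wait-free made fast. *STOC*, 1995.

[2] M. Ajtai, J. Komlós, and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica* 3, 1983.

[3] D. Alistarh, J. Aspnes, K. Censor-Hillel, S. Gilbert, and R. Guerraoui. Tight bounds for asynchronous renaming. *Journal of the ACM* 61(3), 2014.

[4] D. Alistarh, M. A. Bender, S. Gilbert, and R. Guerraoui. How to allocate tasks asynchronously. *FOCS*, 2012.

[5] B. S. Chlebus, D. R. Kowalski, and J. Olkowski. Deterministic fault-tolerant distributed computing in linear time and communication. arXiv:2305.11644, 2023.

[6] P. Jayanti. A time complexity lower bound for randomized implementations of some shared objects. *PODC*, pages 201–210, 1998.

[7] P. Jayanti. $f$-arrays: Implementation and applications. *PODC*, pages 270–279, 2002.

[8] S. V. Jayanti. సామాన్య జాగృతి-పరిష్కారం (Generalized wake-up: Amortized shared memory lower bounds for linearizable data structures). In Telugu. arXiv:2207.07561, 2022.

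[9] S. Jayanti, R. E. Tarjan, and E. Boix-Adserà. Randomized concurrent set union and generalized wake-up. *PODC*, pages 187–196, 2019.

[10] D. E. Knuth. *The Art of Computer Programming, Volume 3: Sorting and Searching*. Second edition, Addison-Wesley, 1998.

[11] M. S. Pinsker. On the complexity of a concentrator. *7th International Teletraffic Congress*, 1973.

[12] N. Pippenger. Selection networks. *SIAM Journal on Computing* 20(5), 1991.

[13] *Kaṭha Upaniṣad*, 1.3.14.
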